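# Inertial Mann–Krasnoselskii Algorithm with Self Adaptive Averaging: Strong Convergence with Nearly Fejér Monotone Iterates for Split Variational Inclusion and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a common solution of a split variational inclusion and an equilibrium problem in real Hilbert spaces. To the inertial algorithm of Jolaoso, Mebawondu and Mewomo we add one step, which averages with a slowly growing number of adaptively selected earlier iterates. It uses no anchor point and no hybrid projection. We assume that the bifunction is convex in its second variable and norm upper semicontinuous in its first, that the subgradients used are locally bounded, and that a common solution of Minty type exists. The iterates then converge strongly. Their limit is a common solution if a paramonotonicity condition holds, or if the inclusion step is paused on suitable intervals. Up to the summable subgradient errors, the iterate and its extrapolation satisfy the Fejér inequality with respect to the Minty-type solutions, within a factor as close to 1 as desired. For the split inclusion alone, this gives linear convergence under a local linear error bound. The factor cannot be removed: in infinite dimensions, no deterministic method based on resolvent evaluations is both Fejér monotone and strongly convergent for every problem. In particular, the strong convergence asserted for the original algorithm fails.

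**Keywords:** split variational inclusion, equilibrium problem, Fejér monotonicity, strong convergence, self adaptive averaging.

**AMS Subject Classification:** 65K15; 47J25; 65J15.

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces, $A:H_1\to H_2$ a bounded linear operator, and $B_i:H_i\to2^{H_i}$ maximal monotone operators with resolvents $J_r^{B_i}=(I+rB_i)^{-1}$, $r>0$. The Split Variational Inclusion Problem (SVIP) [19] asks for $x\in H_1$ with
$$0\in B_1(x),\qquad 0\in B_2(Ax).\tag{1.1}$$
Given a nonempty closed convex set $C\subset H_1$ and $f:C\times C\to\mathbb R$, the Equilibrium Problem (EP) [6] asks for $x\in C$ with
$$f(x,y)\ge0\quad\forall y\in C.\tag{1.2}$$
Write $EP(f)$ for the solution set of (1.2), and $S$ for the set of solutions of (1.1) that lie in $C$. Our problem is to
$$\text{find}\quad x\in\Gamma:=S\cap EP(f).\tag{1.3}$$

Building on [22, 26], Jolaoso, Mebawondu and Mewomo [15] proposed the following method for (1.3).

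**Algorithm 1. Inertial Mann–Krasnoselskii Algorithm [15]**

Given $x_{n-1},x_n$, compute
$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad y_n=J_{r_n}^{B_1}\big[w_n-\xi_nA^*(I-J_{r_n}^{B_2})Aw_n\big],$$
$$z_n=P_C(y_n-\tau_n\eta_n),\qquad x_{n+1}=a_nx_n+(1-a_n)z_n.$$
Here $\eta_n$ is an approximate subgradient of $f(y_n,\cdot)$ at $y_n$, the stepsize $\xi_n$ does not involve $\|A\|$, $a_n\to1/2$ and $\liminf r_n>0$. The parameter $\alpha_n\le\theta<1$ is reduced during the run so that $\sum\alpha_n\|x_n-x_{n-1}\|^2<\infty$.

Theorem 1 of [15] asserts strong convergence to a point of $\Gamma$ for pseudomonotone, paramonotone and weakly upper semicontinuous bifunctions. Its analysis rests on a perturbed form of Fejér monotonicity,
$$\|x_n-q\|\le\|x_m-q\|\qquad(n\ge m,\ q\in\Gamma).\tag{1.4}$$
Property (1.4) places the limit within $2\operatorname{dist}(x_m,\Gamma)$ of $x_m$, and it underlies the standard convergence rates under error bounds [7]. It does not imply strong convergence, as the examples of Güler [12] and Hundal [14] show. Passing to Cesàro means does not help [5]. We show in Corollary 1 that the assertion of [15] is false.

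There are two standard ways to force strong convergence. The first is Halpern or viscosity regularization [13]. It is combined with subgradient steps for equilibrium problems in [25], and Sulaver [24, Corollary 4.2] applies it to (1.3) for a monotone bifunction given through its resolvent. The second is the hybrid projection method [3, 23], one version of which needs no demiclosedness [2]. For strongly convergent projection methods for nonmonotone equilibrium problems, see also [10, 11].

Both devices tie the iterates to a fixed reference point and give up (1.4). This has a cost. For the projection onto $\{0\}\subset\mathbb R$ with anchor 1, the Halpern iterates equal the anchoring weights. These are not summable, so the convergence is not linear. Rates for the two devices are studied in [1, 21].

This leads us to ask how much of (1.4) a strongly convergent method can keep. We prove the following.

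1. For every $K>1$, Algorithm 1 with one additional averaging step converges strongly and satisfies (1.4) within the factor $K$, with the usual allowance for inertia and subgradient errors (Theorem 1). The hypotheses are weaker than those of [15], and the summability restriction on the inertia is dropped. With suitable pauses of the inclusion step, paramonotonicity is not needed.
2. No deterministic resolvent method on an infinite-dimensional separable space can do this for all problems with $K=1$, or with prescribed factors tending to 1 (Theorem 2).
3. For $f=0$ and a constant resolvent parameter, the new method has the linear and Hölder rates of [7] under the corresponding local error bounds, without knowing their constants (Corollary 2).

Averaging over the past orbit goes back to Mann [18], and Combettes and Glaudin [9] treat it together with inertia. The self adaptive stepsize is of the type introduced in [17], and our condition $\sum r_n^2=\infty$ is that of Brézis and Lions [8]. The new ingredient is the choice of the stored iterates and their weights from the distance travelled, at every spatial scale. We know of no earlier method with the properties in item 1.

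Throughout, $\to$ denotes strong convergence and $P_C$ the metric projection onto $C$. We put $J_0^B=I$.

## 2 Preliminaries

Let $H$ be a real Hilbert space. If $T:H\to H$ is firmly nonexpansive, then $I-T$ is nonexpansive, and every fixed point $q$ satisfies
$$\|Tx-q\|^2\le\|x-q\|^2-\|x-Tx\|^2,\qquad \|x-Tx\|^2\le\langle x-Tx,x-q\rangle.\tag{2.1}$$
Let $y=\sum_{j\ge0}\pi_jy_j$ be a convex combination of a bounded family. The identity
$$\|y-q\|^2=\sum_j\pi_j\|y_j-q\|^2-\sum_{i<j}\pi_i\pi_j\|y_i-y_j\|^2$$
gives
$$\|y-q\|^2\le\sum_{j\ge0}\pi_j\|y_j-q\|^2-\pi_0\sum_{j\ge1}\pi_j\|y_j-y_0\|^2.\tag{2.2}$$

**Lemma 1.** [4] *Let $B:H\to2^H$ be maximal monotone and $r>0$.*

*(i) The resolvent $J_r^B$ is everywhere defined and firmly nonexpansive, with fixed point set $B^{-1}(0)$. Projections onto nonempty closed convex sets are firmly nonexpansive.*

*(ii) The graph of $B$ is closed, and $B^{-1}(0)$ is closed and convex.*

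*(iii) The subdifferential of a proper lower semicontinuous convex function is maximal monotone, and its zeros are the minimizers.*

*(iv) If $\mathcal K$ is a nonempty closed convex cone, then $p-P_{\mathcal K}p$ is orthogonal to $P_{\mathcal K}p$.*

For $x\in C$ and $\lambda\ge0$ we write
$$\partial_2^\lambda f(x,x)=\{\eta\in H_1:\langle\eta,y-x\rangle\le f(x,y)-f(x,x)+\lambda\ \ \forall y\in C\}.$$

## 3 Main results

We first state the hypotheses and the algorithm.

**Assumption 1.**

(A1) $A:H_1\to H_2$ is bounded and linear.

(A2) $B_1$ and $B_2$ are maximal monotone.

(A3) The bifunction $f$ has the following properties.

- (B1) $f(x,x)=0$ and $f(x,\cdot)$ is convex for each $x\in C$.
- (B2) The subgradients $\eta_n$ required in Step 3 below exist, and are chosen so that $\{\eta_n\}$ is bounded if $\{y_n\}$ converges strongly.
- (B3) $f(\cdot,y)$ is upper semicontinuous in the norm topology for each $y\in C$.

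(A4) The set $\Gamma_0:=\{q\in S: f(y,q)\le0\ \ \forall y\in C\}$ of Minty-type solutions is nonempty.

We have $\Gamma_0\subset\Gamma$. Indeed, let $q\in\Gamma_0$, $y\in C$ and $y_\ell=q+\ell(y-q)$ with $0<\ell\le1$. Then $0=f(y_\ell,y_\ell)\le\ell f(y_\ell,y)$, and (B3) gives $f(q,y)\ge0$. The hypotheses of [15] imply Assumption 1, with $\Gamma_0=\Gamma$.

**Algorithm 2. Inertial Mann–Krasnoselskii Algorithm with Self Adaptive Averaging**

**Initialization:** Choose $x_0,x_1\in H_1$, $\kappa\in(0,2]$, and parameters satisfying:

(C1) $\alpha_n\ge0$, and for some $a>0$ the numbers $b_n:=a_n-\alpha_{n+1}(1-a_n)$ satisfy $a\le b_n\le a_n\le1-a$;

(C2) $\rho_n\ge\rho>0$, $\beta_n>0$, $\lambda_n\ge0$, $\sum\beta_n/\rho_n=\infty$ and $\sum(\beta_n^2+\beta_n\lambda_n/\rho_n)<\infty$;

(C3) $r_n\ge0$ and $\sum r_n^2=\infty$;

(C4) $\delta_1>\delta_2>\cdots$, $\delta_j\to0$, $\varepsilon_j>0$ and $\varepsilon:=\sum_{j\ge1}\varepsilon_j\le1/8$.

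For every *level* $j\ge1$ put $c_{j,1}=x_1$ and $R_{j,1}=0$.

**Step 1:** Set $w_n=x_n+\alpha_n(x_n-x_{n-1})$.

**Step 2:** Let $d_n=(I-J_{r_n}^{B_2})Aw_n$. Put $\xi_n=\kappa\|d_n\|^2/\|A^*d_n\|^2$ if $d_n\ne0$, and $\xi_n=0$ otherwise. Compute
$$t_n=w_n-\xi_nA^*d_n,\qquad v_n=J_{r_n}^{B_1}t_n,\qquad y_n=P_Cv_n.$$

**Step 3:** Choose $\eta_n\in\partial_2^{\lambda_n}f(y_n,y_n)$ and compute
$$\tau_n=\frac{\beta_n}{\max\{\rho_n,\|\eta_n\|\}},\qquad z_n=P_C(y_n-\tau_n\eta_n).$$

**Step 4:** For every $j$ put
$$D_{j,n}=\|z_n-c_{j,n}\|+\|z_n-x_n\|,\qquad R_{j,n}^+=\min\{\delta_j,\max\{R_{j,n},D_{j,n}\}\},$$
$$\omega_{j,n}=\varepsilon_j\,(R_{j,n}^+-R_{j,n})/\delta_j,$$
and compute
$$u_n=z_n+\sum_j\omega_{j,n}(c_{j,n}-z_n),\qquad x_{n+1}=a_nx_n+(1-a_n)u_n.$$

**Step 5:** If $R_{j,n}^+<\delta_j$, put $(c_{j,n+1},R_{j,n+1})=(c_{j,n},R_{j,n}^+)$. Otherwise put $(c_{j,n+1},R_{j,n+1})=(x_{n+1},0)$, and say that level $j$ is *renewed* at step $n$.

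Thus level $j$ stores one earlier iterate and a radius around it. It receives weight only when that radius grows, and it is discarded when the radius reaches $\delta_j$.

For $\kappa=2$, Steps 1–3 are those of [15], except that we project onto $C$ before evaluating $f$. The condition on $\sum\beta_n^2$ is printed as divergence in [15], but convergence is what the proof there uses. For $a_n=1/2$, (C1) allows every sequence $\alpha_n\in[0,\theta]$ with $\theta<1$.

We shall use the notation
$$e_n=\tau_n^2\|\eta_n\|^2+2\tau_n\lambda_n\le\beta_n^2+2\beta_n\lambda_n/\rho_n,\qquad \omega_n=\sum_j\omega_{j,n}\le\varepsilon,\qquad K=\frac1{1-4\varepsilon}\le2.$$
By (C2), $\sum e_n<\infty$. The definition of $b_n$ shows that both new points are convex combinations of $x_n$ and $u_n$:
$$x_{n+1}=a_nx_n+(1-a_n)u_n,\qquad w_{n+1}=b_nx_n+(1-b_n)u_n.\tag{3.1}$$

**Lemma 2.** *The stepsize $\xi_n$ is well defined, $\kappa\|d_n\|\le\|A\|\,\|w_n-t_n\|$ and $\|z_n-y_n\|^2\le e_n$. If $q\in S$, or if $q\in C$ and $r_n=0$, then*
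$$\|z_n-q\|^2\le\|w_n-q\|^2-\|t_n-v_n\|^2-\|v_n-y_n\|^2+2\tau_nf(y_n,q)+e_n.\tag{3.2}$$

*Proof.* For such a point $q$, (2.1) gives $\|d_n\|^2\le\langle A^*d_n,w_n-q\rangle$. Since $S\neq\emptyset$, it follows that $d_n\ne0$ implies $A^*d_n\ne0$. In that case $\|w_n-t_n\|=\kappa\|d_n\|^2/\|A^*d_n\|$, which gives the first inequality. The second follows from $y_n\in C$ and the nonexpansiveness of $P_C$.

Expanding the square,
$$\|t_n-q\|^2\le\|w_n-q\|^2-(2-\kappa)\xi_n\|d_n\|^2\le\|w_n-q\|^2.$$
Two applications of (2.1) yield
$$\|y_n-q\|^2\le\|t_n-q\|^2-\|t_n-v_n\|^2-\|v_n-y_n\|^2.$$
Finally,
$$\|z_n-q\|^2\le\|y_n-q\|^2+2\tau_n\langle\eta_n,q-y_n\rangle+\tau_n^2\|\eta_n\|^2,$$
and $\langle\eta_n,q-y_n\rangle\le f(y_n,q)+\lambda_n$. □

The next four lemmas concern Steps 1, 4 and 5 only. They hold however the points $z_n$ are produced.

**Lemma 3.** *For all $j$ and $n$,*
$$\|x_n-c_{j,n}\|\le R_{j,n}<\delta_j,\qquad \|u_n-z_n\|\le2\varepsilon\|z_n-x_n\|.$$

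*Proof.* The first assertion holds for $n=1$. Assume it for $n$, and write $D=D_{j,n}$, $R=R_{j,n}$. Then $D-R\le2\|z_n-x_n\|$. If $D\le R$, then $\omega_{j,n}=0$. If $R<D\le\delta_j$, then $\omega_{j,n}D=\varepsilon_j(D-R)D/\delta_j$. If $D>\delta_j$, then $\omega_{j,n}D=\varepsilon_j(D-RD/\delta_j)$. In every case
$$\omega_{j,n}\|z_n-c_{j,n}\|\le\omega_{j,n}D\le2\varepsilon_j\|z_n-x_n\|.$$
Summing over $j$ gives the second assertion.

Since $2\varepsilon\le1$, both $x_n$ and $u_n$ lie within distance $D$ of $c_{j,n}$, and hence so does $x_{n+1}$. If level $j$ is not renewed, then $D\le R_{j,n+1}<\delta_j$. If it is renewed, then $c_{j,n+1}=x_{n+1}$ and $R_{j,n+1}=0$. This proves the first assertion for $n+1$. □

In Lemmas 4 and 5 we fix $q\in H_1$ and integers $m<N$, and suppose that
$$\|z_n-q\|^2\le\|w_n-q\|^2-g_n+e_n,\qquad g_n,e_n\ge0,\tag{3.3}$$
for $m\le n<N$. Put
$$\Psi=\Big(\max\{\|x_m-q\|^2,\|w_m-q\|^2\}+\sum_{n=m}^{N-1}e_n\Big)^{1/2}.$$
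Call level $j$ *old at $n$* if it is not renewed at any of the steps $m,\dots,n-1$, and *new at $n$* otherwise. Let $\hat c_{j,n}=x_m$ for old levels and $\hat c_{j,n}=c_{j,n}$ for new ones. Thus $\hat c_{j,n}\in\{x_m,\dots,x_n\}$. Define
$$\hat u_n=(1-\omega_n)z_n+\sum_j\omega_{j,n}\hat c_{j,n},\qquad s_n=\sum_{j\text{ old at }n}\omega_{j,n}\delta_j.$$
An old level has $c_{j,n}=c_{j,m}$, so Lemma 3 gives $\|u_n-\hat u_n\|\le s_n$.

**Lemma 4.** *The points $x_n,w_n$ $(m\le n\le N)$ and $z_n,u_n,\hat u_n$ $(m\le n<N)$ lie within distance $K\Psi$ of $q$. Moreover, $\sum_{n=m}^{N-1}s_n\le\Psi$.*

*Proof.* Set
$$\phi_n(y)=\Big(\|y-q\|^2+\sum_{k=n}^{N-1}e_k\Big)^{1/2},\qquad P_n=\Psi+\sum_{k=m}^{n-1}s_k.$$
Each $\phi_n$ is convex and 1-Lipschitz, and $\phi_{n+1}\le\phi_n$. We show by induction that $\phi_n\le P_n$ at the points $w_n,x_m,\dots,x_n$.

This is true for $n=m$. If it is true for $n<N$, then (3.3) gives $\phi_{n+1}(z_n)\le\phi_n(w_n)\le P_n$. By convexity $\phi_{n+1}(\hat u_n)\le P_n$, so $\phi_{n+1}(u_n)\le P_{n+1}$. Now (3.1) completes the induction. Thus all the listed points lie within distance $P_N$ of $q$.

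If $j$ is old at $n$, Lemma 3 gives
$$D_{j,n}\le\|z_n-x_m\|+R_{j,m}+\|z_n-x_n\|\le R_{j,m}+4P_N.$$
Hence $R_{j,n}^+\le R_{j,m}+4P_N$ as long as $j$ is old. Over these steps, the sum of $\omega_{j,n}\delta_j=\varepsilon_j(R^+_{j,n}-R_{j,n})$ telescopes and is at most $4\varepsilon_jP_N$. Summing over $j$, we obtain $P_N-\Psi\le4\varepsilon P_N$. Therefore $P_N\le K\Psi$ and $\sum s_n\le(K-1)\Psi\le\Psi$. □

**Lemma 5.** *We have*
$$\sum_{n=m}^{N-1}\Big(g_n+\|x_n-z_n\|^2+\sum_{j\text{ new at }n}\omega_{j,n}D_{j,n}^2\Big)\le\frac{50}{a}\Psi^2.$$

*Proof.* Write $[y]=\|y-q\|^2$ and
$$G_n=g_n+\sum_{j\text{ new at }n}\omega_{j,n}\|z_n-c_{j,n}\|^2.$$
By Lemma 4, $[u_n]\le[\hat u_n]+4\Psi s_n$. Together with (2.2) and (3.3), this gives
$$[u_n]\le(1-\omega_n)[w_n]+\sum_j\omega_{j,n}[\hat c_{j,n}]-(1-\omega_n)G_n+e_n+4\Psi s_n.\tag{3.4}$$
Since $a_n,b_n\in[a,1-a]$, relations (2.2) and (3.1) give
$$\begin{aligned}[x_{n+1}]&\le a_n[x_n]+(1-a_n)[u_n]-\tfrac a2\|x_n-u_n\|^2,\\ [w_{n+1}]&\le b_n[x_n]+(1-b_n)[u_n]-\tfrac a2\|x_n-u_n\|^2.\end{aligned}\tag{3.5}$$

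We combine these inequalities by means of
$$V_n=\pi_n[x_n]+\pi_n'[w_n]+\sum_j\nu_{j,n}[\hat c_{j,n}],$$
whose weights are defined backwards in time. Start with $\pi_N=1$ and $\pi'_N=\nu_{j,N}=0$. Given the weights at $n+1$, let $\mathcal R$ be the set of levels renewed at step $n$, and put
$$\bar\pi=\pi_{n+1}+\sum_{j\in\mathcal R}\nu_{j,n+1},\qquad \mu_n=(1-a_n)\bar\pi+(1-b_n)\pi'_{n+1},$$
$$\pi_n=a_n\bar\pi+b_n\pi'_{n+1},\qquad \pi_n'=\mu_n(1-\omega_n),\qquad \nu_{j,n}=\begin{cases}\mu_n\omega_{j,n},&j\in\mathcal R,\\ \mu_n\omega_{j,n}+\nu_{j,n+1},&j\notin\mathcal R.\end{cases}$$
At each time the weights are nonnegative with sum 1, and $\mu_n\le1$.

Backward induction shows that
$$\nu_{j,n}\le\varepsilon_j(1-R_{j,n}/\delta_j).$$
Indeed, the right side equals $\omega_{j,n}$ if $j\in\mathcal R$, and equals $\omega_{j,n}+\varepsilon_j(1-R_{j,n+1}/\delta_j)$ otherwise. Consequently $\bar\pi+\pi'_{n+1}\ge1-\varepsilon\ge7/8$ and $\mu_n\ge7a/8$.

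Now $\hat c_{j,n+1}=x_{n+1}$ for $j\in\mathcal R$, and $\hat c_{j,n+1}=\hat c_{j,n}$ otherwise. Inserting (3.5) and then (3.4) into $V_{n+1}$ yields
$$V_{n+1}\le V_n-\tfrac{49a}{64}G_n-\tfrac{7a}{16}\|x_n-u_n\|^2+e_n+4\Psi s_n.$$
By Lemma 3, $\|x_n-u_n\|\ge\frac34\|x_n-z_n\|$. Also $V_m\le\max\{[x_m],[w_m]\}$. Summing and using Lemma 4, we get
$$\frac a5\sum_{n=m}^{N-1}\big(G_n+\|x_n-z_n\|^2\big)\le5\Psi^2.$$
The assertion follows from $D_{j,n}^2\le2\|z_n-c_{j,n}\|^2+2\|z_n-x_n\|^2$ and $\omega_n\le1/8$. □

**Lemma 6.** *Suppose that (3.3) holds for one point $q$ and all $n\ge1$, with $\sum e_n<\infty$. Define $\Psi$ with $m=1$ and $N=\infty$. Then level $j$ is renewed at most*
$$1+\frac{150\,\Psi^2}{a\,\varepsilon_j\delta_j^2}$$
*times. The sequences $\{x_n\}$, $\{w_n\}$ and $\{z_n\}$ converge strongly to a common limit.*

*Proof.* Let $k<k'$ be consecutive renewal steps of level $j$. During the steps $k<n\le k'$ the level is new, and its radius grows from $0$ to $\delta_j$. Whenever $\omega_{j,n}>0$ we have $D_{j,n}\ge R^+_{j,n}$. Hence
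$$\sum_{k<n\le k'}\omega_{j,n}D_{j,n}^2\ge\frac{\varepsilon_j}{\delta_j}\sum_{k<n\le k'}(R^+_{j,n}-R_{j,n})(R_{j,n}^+)^2\ge\frac{\varepsilon_j}{\delta_j}\int_0^{\delta_j}R^2\,dR=\frac{\varepsilon_j\delta_j^2}3.$$
Lemma 5 now bounds the number of renewals.

For each $j$, the point $c_{j,n}$ is therefore eventually constant. By Lemma 3, some tail of $\{x_n\}$ has diameter at most $2\delta_j$. As $\delta_j\to0$, the sequence is Cauchy. Lemma 5 gives $\|x_n-z_n\|\to0$. Then Lemma 3 and (3.1) give $\|x_n-w_n\|\to0$. □

We can now prove the main theorem. For $q\in\Gamma_0$ put
$$\Psi_m(q)=\Big(\max\{\|x_m-q\|^2,\|w_m-q\|^2\}+\sum_{n\ge m}e_n\Big)^{1/2},$$
and let
$$\Lambda_n=\|x_n-w_n\|^2+\|w_n-t_n\|^2+\|t_n-v_n\|^2+\|v_n-y_n\|^2.$$

**Theorem 1.** *Under Assumption 1, the iterates of Algorithm 2 have the following properties.*

*(i) The sequence $\{x_n\}$ converges strongly to a point $\bar x\in S$ such that $f(\bar x,y)\ge0$ for all $y\in S$.*

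*(ii) The limit belongs to $\Gamma$ if either of the following holds.*

- *(P) For some $q\in\Gamma_0$, every $y\in C$ with $f(y,q)=0$ belongs to $EP(f)$.*
- *(R) $r_n=0$ on finite integer intervals $I_k$ with $\min I_k\to\infty$ and $\inf_k\sum_{n\in I_k}\beta_n/\rho_n>0$.*

*(iii) For all $q\in\Gamma_0$ and $n\ge m\ge1$,*
$$\max\{\|x_n-q\|,\|w_n-q\|\}\le\frac{\Psi_m(q)}{1-4\varepsilon},\qquad \|x_m-\bar x\|\le3\Psi_m(q).\tag{3.6}$$
*Moreover, with a constant $M$ depending only on $a$,*
$$\sum_{n\ge m}\big(\Lambda_n+\tau_n|f(y_n,q)|\big)\le M\,\Psi_m(q)^2.\tag{3.7}$$

*(iv) If $m_1<n_1\le m_2<n_2\le\dots\le m_k<n_k$ and $\|x_{n_i}-x_{m_i}\|\ge2\delta_j$ for every $i$, then $k\le1+150\,\Psi_1(q)^2/(a\varepsilon_j\delta_j^2)$ for all $q\in\Gamma_0$.*

*Proof.* **Claim 1:** *The sequence converges strongly, and (iii) and (iv) hold.*

Let $q\in\Gamma_0$. By Lemma 2, (3.3) holds for every $n$ with
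$$g_n=\|t_n-v_n\|^2+\|v_n-y_n\|^2+2\tau_n|f(y_n,q)|.$$
Lemma 6 gives a strong limit $\bar x$. It also gives (iv), because by Lemma 3 each interval $[m_i,n_i)$ contains a renewal step of level $j$. Lemma 4 gives the first inequality in (3.6). Letting $n\to\infty$ and using the triangle inequality gives the second.

Lemma 5 bounds $\sum_{n\ge m}(g_n+\|x_n-z_n\|^2)$ by $50\Psi_m(q)^2/a$. For the two remaining terms of $\Lambda_n$, we use $\|x_m-w_m\|\le2\Psi_m(q)$ and
$$\|x_{n+1}-w_{n+1}\|=(a_n-b_n)\|x_n-u_n\|\le\tfrac54\|x_n-z_n\|,$$
$$\|w_n-t_n\|\le\|w_n-x_n\|+\|x_n-z_n\|+\sqrt{e_n}+\|y_n-v_n\|+\|v_n-t_n\|.$$
Squaring and summing proves (3.7). In particular $w_n,t_n,v_n,y_n\to\bar x$.

**Claim 2:** *The limit belongs to $S$.*

Since $y_n\in C$, we have $\bar x\in C$. By (3.7) and Lemma 2,
$$\sum_n\big(\|t_n-v_n\|^2+\|d_n\|^2\big)<\infty.$$
As $\sum r_n^2=\infty$, there is a subsequence along which $r_n>0$, $(t_n-v_n)/r_n\to0$ and $d_n/r_n\to0$. By the definition of the resolvents,
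$$\frac{t_n-v_n}{r_n}\in B_1(v_n),\qquad \frac{d_n}{r_n}\in B_2(Aw_n-d_n).$$
The graphs are closed, so $0\in B_1(\bar x)$ and $0\in B_2(A\bar x)$.

**Claim 3:** *We have $f(\bar x,y)\ge0$ for all $y\in S$, and under (R) for all $y\in C$.*

In the first case let $Q=S$, and use (C2) to choose finite intervals $I_k$ with $\min I_k\to\infty$ and $\sum_{I_k}\beta_n/\rho_n\ge1$. In the second case let $Q=C$, and take the intervals in (R). In both cases $Q$ is convex and contains $\bar x$, and (3.2) holds for $q\in Q$ and $n\in I_k$.

By (B2), $\|\eta_n\|\le L$ for some $L\ge\rho$. Thus $\tau_n\ge(\rho/L)\beta_n/\rho_n$, and $T:=\inf_k\sum_{I_k}\tau_n>0$.

Suppose that $f(\bar x,y)=-h<0$ for some $y\in Q$. Fix $\ell\in(0,1]$ and put $q=\bar x+\ell(y-\bar x)\in Q$. By (B1), $f(\bar x,q)\le-\ell h$. By (B3), $f(y_n,q)\le-\ell h/2$ for large $n$. So for large $k$, (3.3) holds on $I_k$ with $g_n=\ell h\tau_n$. Applying Lemma 5 on $I_k$ and letting $k\to\infty$, we obtain
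$$\ell hT\le\frac{50}a\,\ell^2\|y-\bar x\|^2.$$
This is false for small $\ell$, and the claim follows.

**Claim 4:** *Under (P), the limit belongs to $\Gamma$.*

Let $q$ be as in (P). Claim 3 gives $f(\bar x,q)\ge0$, while $q\in\Gamma_0$ gives $f(\bar x,q)\le0$. Hence $\bar x\in EP(f)$. □

*Remark 1.* Condition (P) is the form in which paramonotonicity is used in the proof in [15]. It holds if $f$ is pseudomonotone on $C$ and paramonotone in the sense of that paper. Condition (R) concerns only the parameters. For example, take $\beta_n=1/n$, $\rho_n=1$, and $r_n=0$ for $4^k\le n<2\cdot4^k$, with $r_n=1$ otherwise. With this choice, Assumption 1 alone gives strong convergence to a point of $\Gamma$.

If $a_n\in(0,1)$, $a_n\to1/2$ and $0\le\alpha_n\le\theta<1$, then (C1) holds from some index $n_0$ on. The same proofs apply, with all estimates started at $m\ge n_0$.

*Remark 2.* Each iteration is a finite computation. Every level with $\delta_j\le\|z_n-x_n\|$ is renewed at step $n$, and all these levels then hold the same pair $(x_{n+1},0)$. If $z_n=x_n$, neither $x_n$ nor any level changes. So only the levels with $\delta_j>\ell$ need separate storage, where $\ell$ is the latest nonzero value of $\|z_n-x_n\|$. The series in Step 4 is a finite sum, plus a tail of $\sum\varepsilon_j$ times $x_n-z_n$.

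For $\delta_j=2^{-j}$ and $\varepsilon_j=\varepsilon/(j(j+1))$, the method stores $O(\log(1/\ell))$ vectors as $\ell\to0$. Part (iv) then bounds the number of successive displacements of size at least $\delta$ by $O(\delta^{-2}\log^2(1/\delta))$ as $\delta\to0$, independently of the dimension. For $\delta_j=2^{-2^j}$, five additional vectors suffice while $\ell\ge2^{-64}$.

If $f=0$ and we take $\eta_n=0$ and $\lambda_n=\alpha_n=0$, then (3.6) reads
$$\|x_n-q\|\le K\|x_m-q\|\qquad(n\ge m,\ q\in\Gamma),$$
where $K>1$ is as close to 1 as we please. We now show that this is best possible, already for $C=H_1$, $f=0$, $B_2=0$ and $B_1=\partial\psi$.

**Definition 1.** A *deterministic resolvent method* on $H$ has access to a continuous convex function $\psi:H\to\mathbb R$ that attains its minimum. The access is only through queries $(y,r)\in H\times(0,\infty)$, which are answered by $J_r^{\partial\psi}y$. The method produces $x_1,x_2,\dots$, each after finitely many queries. Every query and every output is an arbitrary function of the earlier answers.

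The next proof combines a resisting oracle in the sense of [20] with a rotation through successive coordinate planes, an idea familiar from [14].

**Theorem 2.** *Let $H=\mathbb R\times\ell^2$, and fix numbers $\chi_m\ge0$ with $\chi_m\to0$. No deterministic resolvent method on $H$ has both of the following properties for every $\psi$:*

*(a) $\operatorname{dist}(x_n,\operatorname{argmin}\psi)\to0$;*

*(b) $\|x_n-q\|\le(1+\chi_m)\|x_m-q\|+\chi_m$ for all $n\ge m$ and $q\in\operatorname{argmin}\psi$.*

*Proof.* Suppose that such a method exists. We build $\psi$ while the method runs.

**Claim 1:** *The solution set can be shrunk without changing earlier answers.*

We maintain a set $Q=U\times\mathcal K$, where $U$ is a nondegenerate compact interval and $\mathcal K\subset\ell^2$ is nonempty, closed and convex. We also maintain a convex function $\psi$ with zero set $Q$ and $0\le\psi\le\operatorname{dist}(\cdot,Q)^2$. All answers given so far are correct for $\psi$ and lie outside $Q$. Initially $Q=[0,1]\times\ell^2$ and $\psi=\operatorname{dist}(\cdot,Q)^2$.

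To pass to a subset $Q'$ of the same form, replace $\psi$ by
$$\psi'=\max\{\psi,\ \gamma\operatorname{dist}(\cdot,Q')^2\}.$$
Here $\gamma\in(0,1]$ is so small that $\psi'(v)=\psi(v)$ at each earlier answer $v$. This is possible because there are finitely many such answers and $\psi(v)>0$. Since $\psi'\ge\psi$, we have $\partial\psi(v)\subset\partial\psi'(v)$. So the answers remain correct.

When a query $(y,r)$ arrives, we first shrink $U$ so that $y\notin Q$, and then answer $v=J_r^{\partial\psi}y$. At points of $Q$ the quadratic bound gives $\partial\psi=\{0\}$. Thus $v\in Q$ would imply $v=y$, and therefore $v\notin Q$.

Suppose that we shrink infinitely often and that the sets have a nonempty intersection $Q_\infty$. The supremum of the functions is convex and at most $\operatorname{dist}(\cdot,Q_\infty)^2$, hence continuous. Its set of minimizers is $Q_\infty$. By the same subdifferential inclusion, all answers are correct for it.

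**Claim 2:** *Let $\zeta>0$. Keeping $\mathcal K$ fixed, we can reach an arbitrarily large index $n$ such that $\chi_n\le\zeta$ and, for some $p\in\mathcal K$,*
$$\|x_n-(t,p)\|\le2\zeta\quad\text{for all $t$ in the current interval }U.\tag{3.8}$$

First shrink $U$ to length at most $\zeta$. If we then answered queries forever without changing $\mathcal K$, the run would belong to a function with solution set $U_\infty\times\mathcal K$. Here $U_\infty\ne\emptyset$ by compactness. By (a), all late outputs lie within $\zeta$ of this set. Stopping at such an output, with $\chi_n\le\zeta$, proves the claim.

**Claim 3:** *There are closed convex cones $\mathcal K_0\supset\mathcal K_1\supset\cdots$ in $\ell^2$ and nonincreasing numbers $h_k>0$ such that $(1,0,0,\dots)\in\mathcal K_0$ and*
$$\bigcap_k\mathcal K_k=\{0\},\qquad\sum_kh_k^2\le\frac1{20},\qquad \operatorname{dist}(p,\mathcal K_{k+1})\le h_k\|p\|\quad(p\in\mathcal K_k).$$

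For $i\ge1$ and $0\le\vartheta\le\pi/2$, let $\mathcal K(i,\vartheta)$ consist of the nonnegative sequences $y\in\ell^2$ with
$$y_1=\dots=y_{i-1}=0,\qquad y_{i+1}\cos\vartheta\ge y_i\sin\vartheta.$$
These cones decrease as $\vartheta$ increases, and $\mathcal K(i,\pi/2)=\mathcal K(i+1,0)$. A point of $\mathcal K(i,\vartheta)$ is carried into $\mathcal K(i,\vartheta+h)$ by rotating $(y_i,y_{i+1})$ through an angle at most $h$.

For each $i$, divide $[0,\pi/2]$ into $2^{i+6}$ equal steps, and list the resulting cones in order. Let $h_k$ be the step angles. Every coordinate is eventually forced to vanish, and $\sum h_k^2=\pi^2/256<1/20$.

**Claim 4:** *The method violates (a).*

Put $\zeta_k=h_k^2$. Apply Claim 2 with $\mathcal K=\ell^2$ and $\zeta=\zeta_0$, obtaining $n_0$ and $p_0$. Choose the origin of $\ell^2$ so that $p_0=(1,0,0,\dots)$, and shrink $\mathcal K$ to $\mathcal K_0$. Given $n_k$ and $p_k\in\mathcal K_k$, shrink $\mathcal K$ to $\mathcal K_{k+1}$ and apply Claim 2 with $\zeta_{k+1}$. This gives $n_{k+1}>n_k$ and $p_{k+1}\in\mathcal K_{k+1}$.

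The run up to $x_{n_{k+1}}$ is also a run for the current function, whose solution set is $U\times\mathcal K_{k+1}$. So (b) and (3.8) give, for every $y\in\mathcal K_{k+1}$,
$$\|p_{k+1}-y\|\le(1+\zeta_k)(\|p_k-y\|+2\zeta_k)+\zeta_k+2\zeta_{k+1}\le(1+\zeta_k)\|p_k-y\|+7\zeta_k.$$
Take $y=2P_{\mathcal K_{k+1}}p_k$. By Lemma 1(iv) and Claim 3,
$$\|p_k-y\|=\|p_k\|,\qquad \|y\|\ge2\sqrt{1-h_k^2}\,\|p_k\|\ge2(1-h_k^2)\|p_k\|.$$
Therefore
$$\|p_{k+1}\|\ge\|y\|-\|p_{k+1}-y\|\ge(1-3h_k^2)\|p_k\|-7h_k^2.$$
Thus $\min\{1,\|p_k\|\}$ decreases by at most $10h_k^2$ at stage $k$, and $\|p_k\|\ge1/2$ for all $k$.

The complete run belongs to a function with solution set $U_\infty\times\{0\}$. By (3.8), the distance from $x_{n_k}$ to this set is at least $1/2-2\zeta_k$. This contradicts (a). □

**Corollary 1.** *The strong convergence asserted in [15, Theorem 1] does not hold in general.*

*Proof.* Take $C=H_1=H_2=\mathbb R\times\ell^2$, $A=I$, $f=0$, $B_2=0$ and $B_1=\partial\psi$. These data satisfy the hypotheses of [15], and $\eta_n=0$. Let $a_n=1/2$ and $r_n=1$. Let $\alpha_n>0$ be the smaller of the upper bound prescribed in [15] and $2^{-n}/(1+\|x_n-x_{n-1}\|)$.

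With fixed starting points, Algorithm 1 is then a deterministic resolvent method. It satisfies $\|x_{n+1}-q\|\le\|x_n-q\|+2^{-n}$ for all $q\in\Gamma$. So (b) holds with $\chi_m=2^{1-m}$, and (a) must fail for some $\psi$. □

## 4 Applications

### 4.1 Rates of convergence

Let $r_n=r>0$, and put
$$\operatorname{res}(y)=\|y-J_r^{B_1}y\|+\|Ay-J_r^{B_2}Ay\|.$$
The exponents in part (i) below are those obtained in [7] for averaged fixed point iterations.

**Corollary 2.** *Let Assumption 1 hold, let $r_n=r>0$, and let $\bar x$ be the limit in Theorem 1.*

*(i) Let $f=0$, $\eta_n=0$ and $\lambda_n=0$. Suppose that, for some $L>0$ and $\gamma\in(0,1]$, we have $\operatorname{dist}(y,\Gamma)\le L\operatorname{res}(y)^\gamma$ for all $y\in C$ near $\bar x$. If $\gamma=1$, then $\|x_n-\bar x\|=O(\varrho^n)$ for some $\varrho\in(0,1)$. If $\gamma<1$, then*
$$\|x_n-\bar x\|=O\big(n^{-\gamma/(2(1-\gamma))}\big).$$

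*(ii) For general $f$, let $\rho_n=\rho$, $\lambda_n=0$ and $\beta_n=n^{-\sigma}$ with $1/2<\sigma<1$. Suppose that, for some $L>0$,*
$$\operatorname{dist}(y,\Gamma_0)^2\le L\big(\operatorname{res}(y)^2+|f(y,q)|\big)$$
*for all $q\in\Gamma_0$ and all $y\in C$ in a fixed neighbourhood of $\bar x$. Then $\|x_n-\bar x\|=O(n^{1/2-\sigma})$.*

*Proof.* We write $\lesssim$ for an inequality that holds for large indices, up to a constant independent of the indices and of $q$. Put
$$\Delta_n=\inf_{q\in\Gamma_0}\max\{\|x_n-q\|^2,\|w_n-q\|^2\},\qquad E_n=\sum_{k\ge n}e_k.$$
By (3.6),
$$\Delta_k\le4(\Delta_n+E_n)\quad(k\ge n),\qquad\|x_n-\bar x\|^2\le9(\Delta_n+E_n).\tag{4.1}$$
Since $I-J_r^{B_i}$ is nonexpansive,
$$\operatorname{res}(y_n)\le\|t_n-v_n\|+\|y_n-t_n\|+\|d_n\|+\|A\|\,\|y_n-w_n\|.$$
Lemma 2 and the triangle inequality therefore give
$$\operatorname{res}(y_n)^2\lesssim\Lambda_n,\qquad \Delta_n\le2\operatorname{dist}(y_n,\Gamma_0)^2+8\Lambda_n.\tag{4.2}$$

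(i) Here $E_n=0$ and $\Gamma_0=\Gamma$. The error bound and (4.2) give $\Delta_n\lesssim\Lambda_n^\gamma$. For $T_m=\sum_{n\ge m}\Lambda_n$, estimate (3.7) yields
$$T_m\le M\Delta_m\lesssim(T_m-T_{m+1})^\gamma.$$
Thus $T_{m+1}\le T_m-cT_m^{1/\gamma}$ for large $m$, with $c>0$.

If $\gamma=1$, then $T_m$ decays geometrically and $\Delta_m\lesssim T_m$, so (4.1) applies. If $\gamma<1$, put $p=1/\gamma-1$. Convexity gives $T_{m+1}^{-p}\ge T_m^{-p}+pc$ as long as $T_{m+1}>0$, so $T_m\lesssim m^{-\gamma/(1-\gamma)}$. Some $n\in[m,2m]$ has $\Lambda_n\le T_m/m$, and for this index $\Delta_n\lesssim m^{-\gamma/(1-\gamma)}$. Again (4.1) finishes the proof.

(ii) Here $E_m\lesssim m^{1-2\sigma}$ and, by (B2), $n^{-\sigma}\lesssim\tau_n$. The error bound, (4.2) and (3.7) give
$$\sum_{n\ge m}n^{-\sigma}\Delta_n\lesssim\Delta_m+E_m.$$
So some $n\in[m,2m]$ has $\Delta_n\lesssim m^{\sigma-1}(\Delta_m+E_m)$. By (4.1), there is a constant $c$ such that
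$$\Delta_{2m}\le\tfrac14\Delta_m+c\,m^{1-2\sigma}$$
for large $m$. Since $2^{1-2\sigma}>1/4$, iteration gives $\Delta_{2^k}\lesssim2^{k(1-2\sigma)}$. Now apply (4.1). □

### 4.2 Split minimization and split feasibility problems

Let $g_i:H_i\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Take $B_i=\partial g_i$, $f=0$ and $\eta_n=0$. Then Algorithm 2 converges strongly to a point $x\in C\cap\operatorname{argmin}g_1$ with $Ax\in\operatorname{argmin}g_2$, whenever such a point exists.

Taking $g_1=0$ and $g_2$ the indicator function of a closed convex set $Q$ gives the split feasibility problem $x\in C$, $Ax\in Q$. Here $\operatorname{res}(y)=\operatorname{dist}(Ay,Q)$.

Suppose that $Q$ contains the closed ball of radius $h>0$ about $Ay_0$ for some $y_0\in C$. For $y\in C$ and $d=\operatorname{dist}(Ay,Q)$, convexity shows that $(hy+dy_0)/(h+d)\in\Gamma$. Hence $\operatorname{dist}(y,\Gamma)\le d\,\|y-y_0\|/h$. By Corollary 2(i), with $r_n=1$ and $\lambda_n=0$, one and the same iteration converges strongly for every consistent split feasibility problem, and linearly when $A(C)$ meets the interior of $Q$.

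### 4.3 Projections in an arbitrary order

Products of projections onto three closed subspaces, taken in an irregular order, need not converge strongly [16]. The averaging step removes this obstruction.

Let $C_1,C_2,\dots$ be closed convex sets with a common point, and let the sequence $i(n)$ take each index infinitely often. Replace Steps 2 and 3 by $z_n=P_{C_{i(n)}}w_n$. Then (3.3) holds with $g_n=e_n=0$ for every $q\in\bigcap_iC_i$. By Lemma 6, $\{x_n\}$ and $\{z_n\}$ converge strongly to the same point. This point lies in every $C_i$, and Lemma 4 again gives the Fejér inequality for the pair $(x_n,w_n)$ within the factor $K$.

## 5 Conclusions

Under Assumption 1, averaging with adaptively selected earlier iterates makes the inertial Mann–Krasnoselskii algorithm strongly convergent. The limit solves (1.3) under either (P) or (R). The Fejér estimates survive within any prescribed factor $K>1$, and no deterministic resolvent method achieves $K=1$ together with strong convergence for all problems in infinite dimensions.

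The number of stored vectors grows slowly but is not bounded a priori. We do not know whether the same properties can be obtained with bounded memory, and we have not tested the method numerically.
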